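# Logit Tracing Is PSPACE-Hard and Can Fail to Coordinate in Two-Player Pure Coordination Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which equilibrium of a two-player pure coordination game is reached by tracing regularized equilibria from the uniform profile. For logarithmic regularization the answer is known: barring ties, it is the action with the largest sum of square-root payoffs. We prove that for logit response the question is PSPACE-hard, although the payoff matrices are diagonal and all Nash equilibria are explicit. We also prove that, for every odd $k\ge3$, there is an open set of such games in which the selected equilibrium mixes $k$ actions and the players coordinate with probability at most $2/k$. Both results hold for every Tsallis regularizer with rational exponent $q\ge1$, except the logarithmic exponent $q=2$. Finally, for games close to the symmetric matching game, a corrected square-root rule determines the selection whenever one action has a sufficient lead.

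## 1. Introduction

In a pure coordination game, the players are paid only if they choose the same action. Every action gives a strict equilibrium, so these games are a basic test for theories of equilibrium selection. Tracing methods select an equilibrium by following a path from an initial profile (Harsanyi, 1975; Harsanyi and Selten, 1988). A widely used version follows logit quantal response equilibria from the uniform profile as noise vanishes (McKelvey and Palfrey, 1995; Turocy, 2005; Zhang, 2016).

Most explicit results about its endpoint concern two actions. Logit tracing selects the risk-dominant equilibrium of a symmetric $2\times2$ coordination game (Turocy, 2005), but need not do so in an asymmetric one (Zhang and Hofbauer, 2016; see also Friedman and Mauersberger, 2022). More is known when entropy is replaced by the logarithmic term of Harsanyi (1973). With two players and no ties, the selected action then maximizes the sum of square-root payoffs. Zhang and Hofbauer (2016) proved this for two actions, and Dong and Zhang (2026) for any number of actions. Dong and Zhang ask for a characterization of the limit under logit and other quantal responses with many actions. They also ask whether the square-root ranking survives as an approximation.

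This paper addresses both questions for the Tsallis family of regularizers with exponent $q\ge1$. The family contains logit ($q=1$) and the logarithm ($q=2$). For every rational $q\ne2$, we show that finding the selected equilibrium of a two-player pure coordination game is PSPACE-hard. Unless P = PSPACE, no efficiently computable criterion characterizes it. For the same exponents, we show that on open sets of games the selected equilibrium is mixed, with arbitrarily small probability of coordination. On the positive side, a corrected square-root rule is valid near the symmetric matching game when its leading action is sufficiently far ahead.

The closest complexity result is that of Goldberg, Papadimitriou and Savani (2013), who proved that linear tracing is PSPACE-complete in general bimatrix games. They build arithmetic circuits into the payoff matrices. That route is unavailable here, because each action carries only two numbers and every Nash equilibrium has a closed form. We start instead from the observation of Dong and Zhang that the equilibrium equation of each action has a lower and an upper branch. Under the logarithm, only one action ever changes branch. For other exponents we find an interaction between actions, proportional to $4-q^2$, which lets the branches serve as the memory of a computer.

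Section 2 defines the selection procedure. Section 3 states and proves the three theorems. Section 4 discusses their scope.

## 2. Model

Two players choose from the actions $1,\dots,m$. If both choose $j$, they receive $a_j>0$ and $b_j>0$. Otherwise both receive zero. Their mixed strategies are $x$ and $y$. The game has exactly one Nash equilibrium $\mathbf e_J$ for each nonempty set $J$ of actions, with $x_j\propto1/b_j$ and $y_j\propto1/a_j$ on $J$ and zero elsewhere. We write $\mathbf e_k$ when $J=\{k\}$.

Fix $q\ge1$, and let

$$\psi_1(u)=u\log u,\qquad \psi_2(u)=-\log u,\qquad \psi_q(u)=\frac{u^{2-q}}{(1-q)(2-q)}\quad(q\ne1,2).$$

These are the Tsallis regularizers, normalized so that $\psi_q''(u)=u^{-q}$ (see Mertikopoulos and Sandholm, 2016). For $\lambda\ge0$, the two players maximize

$$\lambda\sum_ja_jx_jy_j-\sum_j\psi_q(x_j)\qquad\text{and}\qquad\lambda\sum_jb_jx_jy_j-\sum_j\psi_q(y_j).\tag{1}$$

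Best responses are unique, interior and continuous. For $q=1$, the equilibria of (1) are the logit equilibria.

We use the definition of selection in Dong and Zhang (2026). Let $C_0$ be the connected component of the set of equilibria $(\lambda,x,y)$ that contains the uniform profile at $\lambda=0$. Let $L(C_0)$ be the set of limits of $(x,y)$ along sequences in $C_0$ with $\lambda\to\infty$. An equilibrium is *selected* if it is the only element of $L(C_0)$.

The set $L(C_0)$ is nonempty. Indeed, for a continuous family of self-maps of a compact convex subset of Euclidean space, indexed by a compact interval, some connected set of fixed points meets both ends of the interval (Browder, 1960). The equilibrium at $\lambda=0$ is unique, so $\lambda$ is unbounded on $C_0$.

For $\lambda>0$, put $\Lambda=\lambda^{1/q}$ and define $s_j,r_j$ by

$$\Lambda x_j=e^{s_j+r_j},\qquad\Lambda y_j=e^{s_j-r_j}.$$

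At $\lambda=0$ we set $s_j=-\infty$, which is a continuous extension. Let $\ell(s)=\int_0^se^{(1-q)u}\,du$. This function is increasing and satisfies $\ell(s)\le s$. The first-order conditions for (1) say that, for some $\mu_1,\mu_2$ and all $j$,

$$a_je^{s_j-r_j}-\ell(s_j+r_j)=\mu_1,\qquad b_je^{s_j+r_j}-\ell(s_j-r_j)=\mu_2.\tag{2}$$

**Lemma 1.** Suppose a sequence of equilibria has $\lambda\to\infty$ and $(x,y)\to(x^*,y^*)$. Then $(x^*,y^*)=\mathbf e_J$ for some $J$. Moreover, $s_j\to+\infty$ for $j\in J$, and $s_j\to-\infty$ for $j\notin J$.

**Proof:** If $x_k^*>0$, then (2) gives $\mu_1/\Lambda\to a_ky_k^*$. For every $j$, it also gives $\mu_1\ge a_j\Lambda y_j-\log\Lambda$. Hence $x^*$ is a best response to $y^*$, and $\mu_1/\Lambda$ has a positive limit. The same holds for player 2, so the limit is some $\mathbf e_J$. Clearly $s_j\to+\infty$ on $J$. For $j\notin J$, we have $\ell(s_j+r_j)=a_j\Lambda y_j-\mu_1\to-\infty$, and likewise $\ell(s_j-r_j)\to-\infty$. Thus $s_j\to-\infty$. □

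## 3. Results

Throughout, a game is a two-player pure coordination game, and $C$ denotes constants that depend only on $q$.

**Theorem 1.** Fix a rational $q\ge1$ with $q\ne2$. Given a game in which $\mathbf e_1$ or $\mathbf e_2$ is selected, it is PSPACE-hard to decide which. This holds even if the payoffs have $O(\log m)$ binary digits, lie within $1/m$ of $1$, and can each be changed by up to $m^{-C}$ without changing the selection.

**Theorem 2.** Fix a rational $q\ge1$ with $q\ne2$. For every odd $k\ge3$, there are a number of actions $m$ and a nonempty open set of payoffs for which the selected equilibrium mixes exactly $k$ actions. In this equilibrium the players coordinate with probability at most $2/k$.

For the third result, let $c_j=\frac12\log(a_jb_j)$ and $g_j=\frac12\log(b_j/a_j)$, and let $\bar g$ be the average of the $g_j$. Define

$$W_j=2\log\frac{\sqrt{a_j}+\sqrt{b_j}}2+\frac{q-2}8(g_j-\bar g)^2.$$

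**Theorem 3.** For every $q\ge1$ there are $\rho_0,C>0$, independent of $m$, with the following property. Suppose that $0<\rho\le\rho_0$, and that $|g_j|\le\rho$ and $|c_j|\le\rho^2$ for all $j$. If $W_k>W_j+C\rho^3$ for all $j\ne k$, then $\mathbf e_k$ is selected.

**Proof outline:** We expand the equilibrium conditions around the game in which all coordination payoffs equal one. The leading terms give Theorem 3. When these terms are tied and $q\ne2$, the next terms give a quadratic system whose coefficients we can prescribe. We choose them so that $C_0$ follows a ball on a line, which switches sites on and off as it bounces. The sites that are on when the ball leaves form the support of the selected equilibrium. One arrangement of sites leaves $k$ of them on. Another carries out an arbitrary polynomial-space computation.

### 3.1. Games near the symmetric matching game

Take the half-sum and half-difference of the equations in (2), and use $\sum x_j=\sum y_j$. For some $D$ and $T$ independent of $j$,

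$$e^{c_j+s_j}\cosh(r_j+g_j)-\tfrac12[\ell(s_j+r_j)+\ell(s_j-r_j)]=1+D,\tag{3}$$

$$e^{c_j+s_j}\sinh(r_j+g_j)+\tfrac12[\ell(s_j+r_j)-\ell(s_j-r_j)]=T,\tag{4}$$

$$\sum_je^{s_j}\sinh r_j=0.\tag{5}$$

The left side of (4) has positive derivative in $r_j$. It therefore determines $r_j$ as an analytic function of $(s_j,T,g_j,c_j)$, which is odd in the pair $(T,g_j)$. Substitution turns (3) and (5) into

$$H(s_j,T,g_j,c_j)=D,\qquad\sum_jK(s_j,T,g_j,c_j)=0,$$

where $H$ is even and $K$ is odd in $(T,g)$.

Give $T,g$ weight one and $s,c$ weight two. Expanding (4) at the origin gives

$$r=\tfrac12(T-g)-\tfrac s4[(T+g)+(1-q)(T-g)]+\cdots,$$

where each omitted term either has weight three and does not involve $s$, or has weight at least five. It follows that

$$H=c+\frac q8(T^2+g^2)+\frac{2-q}4Tg+\frac q2s^2+s\,p_2+p_4+O_6,\tag{6}$$

$$K=\frac12(T-g)+\frac s4[qT-(2+q)g]+p_3+O_5.\tag{7}$$

Here $p_i$ is a polynomial in $(T,g,c)$, homogeneous of weight $i$, and $O_i$ is a convergent series whose terms have weight at least $i$. The coefficients of the $p_i$ are rational when $q$ is rational, and their values will not matter. Put

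$$I_j=c_j+\frac q8g_j^2+\frac{2-q}4\bar g\,g_j.$$

The next lemma shows that the expansions apply to all actions as soon as one $s_i$ is small.

**Lemma 2.** Let $|g_j|\le\rho$ and $|c_j|\le\rho^2$ for all $j$, with $\rho$ sufficiently small. Consider an equilibrium with $|s_i|\le\rho^2$ for some $i$, and let $\hat s=\max_j|s_j|$. Then $\hat s=O(\rho)$, $T-\bar g=O(\rho\hat s+\rho^3)$, and

$$\frac q2s_j^2+I_j=I_i+O(\hat s^3+\rho^2\hat s+\rho^4)\quad\text{for all }j.\tag{8}$$

The bound on $\rho$ and the implied constants depend only on $q$.

**Proof:** Let $s^+=\max_js_j$. By (5), some $r_j$ is nonnegative and some is nonpositive. Monotonicity in (4) then gives $|T|\le C\rho e^{s^+}$.

If $|r_i|\ge\rho$, the two terms in (4) for action $i$ have the same sign. Using $\cosh\le1+|\sinh|$ and the monotonicity of $\ell$, we obtain

$$1+D\le e^{c_i+s_i}-\ell(s_i)+|T|.$$

If $|r_i|<\rho$, then $D$ is bounded. In both cases $D\le C+|T|$. On the other hand, $\ell(s)\le s$ gives

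$$1+D\ge e^{c_j+s_j}-s_j\quad\text{for all }j.\tag{9}$$

Applying (9) to the largest $s_j$ shows that $s^+\le C$ for small $\rho$. Hence $T=O(\rho)$, and (9) also bounds every $s_j$ from below. Now (4) gives $r_j=O(\rho)$ for all $j$, and (3) for action $i$ gives $D=O(\rho^2)$. By (9), $e^{s_j}-1-s_j=O(\rho^2)$, so $\hat s=O(\rho)$.

We may therefore use (6) and (7). Every term of $K$ contains $T$ or $g$, so averaging (7) gives $T-\bar g=O(\rho\hat s+\rho^3)$. Comparing (6) for actions $j$ and $i$ then gives (8). □

**Proof of Theorem 3:** Since $2\log\frac12(\sqrt{a_j}+\sqrt{b_j})=c_j+2\log\cosh(g_j/2)$, we have

$$W_j=I_j+\frac{q-2}8\bar g^2+O(\rho^4).$$

If $s_i=0$ at some equilibrium, then (8) gives $I_k\le I_i+O(\rho^3)$. For large $C$ this forces $i=k$. Every $s_i$ with $i\ne k$ therefore stays negative on the connected set $C_0$. Lemma 1 gives $L(C_0)=\{\mathbf e_k\}$. □

We next consider games in which the indices $I_j$ are nearly tied.

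**Lemma 3.** Let $q\ne2$ be rational. Let $B\ge m\ge2$ be integers, and let $\gamma_j,\beta_j\in[-B,B]$ be rational for $j\le m$. In time polynomial in $B$ and the input length, one can construct a game with $m$ or $m+1$ actions, together with increasing affine functions $z_j$ of $s_j$ for $j\le m$. The payoffs have $O(\log B)$ binary digits and lie within $1/B$ of $1$. The following hold in every game whose payoffs differ from these by at most $B^{-C}$.

(a) At each point of $C_0$ with $\min_j|z_j|\le B$, there is a number $d$ such that

$$|z_j^2+\gamma_jt+\beta_j-d|\le1/B\quad\text{for all }j\le m,\qquad\text{where }t=\sum_{k\le m}\gamma_kz_k.\tag{10}$$

(b) If there is an extra action, its coordinate $s$ is bounded above on $C_0$.

**Proof:** In this proof, implied constants are bounded by fixed polynomials in $B$. We first obtain (10), at all equilibria with $\min_j|z_j|\le B$, with $\gamma_jt$ replaced by $\operatorname{sgn}(2-q)\gamma_jt$.

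Let $\bar\gamma$ be the average of the $\gamma_j$. For small $\varepsilon>0$, set $g_j=\varepsilon(\gamma_j+\frac q2\bar\gamma)$. Then

$$(2+q)g_j-q\bar g=\varepsilon(2+q)\gamma_j.$$

Let $c_j^0$ be the value of $c_j$ that makes $I_j=0$. Set $c_j=c_j^0+\varepsilon^4u_j$, with $u_j=O(1)$ chosen below. Define $z_j$ by

$$s_j=-\frac1q\,p_2(\bar g,g_j,c_j^0)+\alpha\varepsilon^2z_j,\qquad\alpha=\frac{|4-q^2|}{4qm}.$$

If some $|z_i|\le B$, Lemma 2 applies with $\rho=O(\varepsilon)$. We choose $\rho$ so that also $|I_j|\le\rho^4$ for all $j$. Equation (8) for the largest $|s_j|$ gives $\hat s=O(\varepsilon^2)$, and hence $T-\bar g=O(\varepsilon^3)$. Summing (7) now yields

$$T-\bar g=\varepsilon^3\Big(\frac{(2+q)\alpha}{2m}\,t+T_0\Big)+O(\varepsilon^5),$$

where $T_0$ is a polynomial in the $\gamma_k$. Insert this into (6), complete the square in $s_j$, and divide by $\varepsilon^4$. We find that

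$$\frac q2\alpha^2z_j^2+\frac{(4-q^2)\alpha}{8m}\,\gamma_jt+u_j+v_j\tag{11}$$

is independent of $j$ up to $O(\varepsilon^2)$. Here $v_j$ is a polynomial in the $\gamma_k$, computable from $p_2,p_3,p_4$, which does not depend on $\varepsilon$ or on the $u_k$.

By the choice of $\alpha$, the first two coefficients in (11) have the same absolute value. Taking $u_j=\frac q2\alpha^2\beta_j-v_j$ gives the required equations, with error $O(\varepsilon^2)$.

Now change the payoffs by at most $2\varepsilon^5$, keeping the affine functions $z_j$ fixed. Then $c_j,g_j,I_j$ change by $O(\varepsilon^5)$, and the same calculation has error $O(\varepsilon)$. We take $\varepsilon$ to be a sufficiently high fixed power of $1/B$, and round the payoffs to precision $\varepsilon^5$. This completes the proof for $q<2$.

For $q>2$, one extra action $*$ reverses the sign. Let $\Gamma$ be a large fixed power of $B$. Apply the preceding construction with $\Gamma^4$ in place of $B$, with $\gamma_*=\Gamma$ and $\beta_*=3\Gamma^4/16$, and with each $\beta_j$ replaced by $\beta_j+\gamma_j\Gamma^3/4$. Write $z_*=\Gamma^2/4+w/\Gamma$, and let $t$ still denote the sum over $k\le m$. Up to errors of at most $\Gamma^{-4}$, the equations become

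$$z_j^2-\gamma_j(t+w)+\beta_j=d\quad(j\le m),\qquad\frac{w^2}{\Gamma^2}-\frac{\Gamma w}2-\Gamma t=d.\tag{12}$$

Let $Z=\max_{j\le m}|z_j|$. If $w=\Gamma^3/4$, then $z_*=\Gamma^2/2$, so (12) applies. It gives $Z^2\le-\Gamma^4/16+O(\Gamma Z+\Gamma^3)$, which is impossible for large $\Gamma$. Since $w=-\infty$ at $\lambda=0$, we have $w<\Gamma^3/4$ throughout $C_0$. This proves (b).

Consider a point of $C_0$ with $|z_i|\le B$ for some $i\le m$. Since $w<\Gamma^3/4$, the last equation in (12) gives $|w|\le4|t|+4(|d|+1)/\Gamma$. The equation for $i$ gives $d=O(1+Z+|w|)$. Hence $w$ and $d$ are $O(1+Z)$. The other equations then give $Z^2=O(1+Z)$, so $Z,w,d$ are all $O(1)$. The last equation now reads $w=-2t+O(1/\Gamma)$. Substituting it into the others proves (a). □

### 3.2. A billiard that describes the equilibrium component

A *billiard* consists of rational sites $0<\gamma_1<\dots<\gamma_M\le2$ with rational thresholds $\theta_j\in[-1,1]$. Each site is on or off. If $S$ is the set of sites that are on, the *field* at a point $u$ is

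$$V_S(u)=\sum_{k\in S}\gamma_k|u-\gamma_k|.$$

Site $j$ is *closed* if $V_S(\gamma_j)>\theta_j$, and *open* otherwise. We require $\theta_1=-1$, so the leftmost site is always closed.

Initially all sites are off, and a ball enters from the right. It passes through open sites. When it meets a closed site, it toggles that site (from off to on, or from on to off) and reverses direction. The run ends when the ball leaves to the right. The set of sites that are then on is the *outcome*.

Whether a site is closed does not depend on whether that site is on. The motion is therefore reversible: a ball whose direction is reversed retraces its path and undoes its toggles. We say that the run has *margin* $\eta\in(0,1)$ if the sites are at least $\eta$ apart and $|V_S(\gamma_j)-\theta_j|\ge\eta$ whenever the ball meets site $j$.

**Proposition 1.** Let $q\ne2$ be rational. From a billiard and $\eta$, one can construct a game with $m=O(M^3/\eta^2)$ actions, in time polynomial in the input length and $1/\eta$. The sites correspond to $M$ of the actions. The payoffs have $O(\log m)$ binary digits and lie within $1/m$ of $1$. If the run has margin $\eta$ and outcome $J$, then $\mathbf e_J$ is selected in every game whose payoffs differ from these by at most $m^{-C}$.

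**Proof:** Let $N$ be a large absolute constant times $M^3/\eta^2$, rounded up. We use one action for each site, and $N$ *clock* actions with $\gamma_i=-1$ and $\beta_i=0$. For site $j$, set

$$\Theta_j=2\theta_j-\sum_{k=1}^M\gamma_k|\gamma_j-\gamma_k|,\qquad\beta_j=-\frac{N^2}4(1+\gamma_j)^2-\frac N2(1+\gamma_j)\Theta_j.$$

Apply Lemma 3 with $B=10N^2$. On $C_0$, define

$$\zeta_j=\frac{2z_j}N,\qquad\tau=-1-\frac1N\sum_{i\text{ clock}}\zeta_i.$$

The variable $\tau$ will be the position of the ball, and the sign of $\zeta_j$ will record whether site $j$ is on.

A *gap* is one of the intervals $[\gamma_j,\gamma_{j+1}]$ or $[\gamma_M,\infty]$. For a gap $I$ and a set $S$ of sites, the *cell* $(I,S)$ is the set of points of $C_0$ at which

- $\tau\in I$;
- $\zeta_k\ge0$ for $k\in S$;
- $\zeta_k\le0$ for all other sites and for all clock actions.

Cells are closed. Call $(I,S)$ *visited* if the ball moves through $I$ at some time when the set of on sites is $S$. We claim that the union of the visited cells is also open in $C_0$.

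A neighborhood of the point with $\lambda=0$ lies in the initial cell $([\gamma_M,\infty],\emptyset)$. Consider any other point of a visited cell $(I,S)$. There is nothing to prove unless some $\zeta$ vanishes or $\tau$ equals a site. In either case some $|\zeta|$ is at most $3$, so (10) applies. All implied constants below are absolute.

For clock actions, (10) gives $\zeta_i^2=4(d+t)/N^2+O(N^{-2})$. Since $1+\tau$ is the average of their absolute values, the same estimate holds for $(1+\tau)^2$. As $\tau>0$, no clock coordinate vanishes. Subtract this estimate from the rescaled equation of site $j$, and use

$$t=\frac N2\Big(N(1+\tau)+\sum_{k=1}^M\gamma_k\zeta_k\Big).$$

The result is

$$\zeta_j^2=(\tau-\gamma_j)^2-\frac{2(1+\gamma_j)}N\Big(\sum_{k=1}^M\gamma_k\zeta_k-\Theta_j\Big)+O(N^{-2}).\tag{13}$$

Applying (13) to the largest $|\zeta_j|$ shows that this is $O(1+\tau)$. Hence $\zeta_k^2=(\tau-\gamma_k)^2+O((1+\tau)M/N)$ for every site $k$. If $\zeta_j=0$ or $\tau=\gamma_j$, it follows that

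$$|\tau-\gamma_j|=O(\sqrt{M/N})<\eta/2.$$

Thus only one site $j$ is involved, and it is an endpoint of $I$. Moreover, $\zeta_k=\pm|\gamma_j-\gamma_k|+O(\sqrt{M/N})$, with the plus sign for $k\in S$. Equation (13) becomes

$$\zeta_j^2-(\tau-\gamma_j)^2=\frac{4(1+\gamma_j)}N\Big(\theta_j-V_S(\gamma_j)+O(M^{3/2}N^{-1/2})\Big).\tag{14}$$

The ball meets $j$ at the beginning or the end of its passage through $(I,S)$, so the margin condition applies. By the choice of $N$, the error in the parentheses is smaller than $\eta$. There are two cases.

- If $j$ is closed, then (14) is negative, so $\tau\ne\gamma_j$. Nearby points lie in $(I,S)$ or $(I,S\triangle\{j\})$. Both are visited, because the ball bounces at $j$.
- If $j$ is open, then (14) is positive, so $\zeta_j\ne0$. Nearby points lie in $(I,S)$ or $(I',S)$, where $I'$ is the other gap at $j$. Both are visited, because the ball passes through $j$.

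This proves the claim. Since $C_0$ is connected, it is the union of the visited cells.

Finally, take a sequence in $C_0$ with $\lambda\to\infty$ and limit $\mathbf e_{J'}$. By Lemma 1 and Lemma 3(b), $J'$ contains neither a clock action nor the extra action, and $\tau\to\infty$. The sequence therefore ends in the cell $([\gamma_M,\infty],J')$, which must be visited. The ball is in the last gap only at the start, with $S=\emptyset$, and at the end, with $S=J$. Since $J'$ is nonempty, $J'=J$. □

### 3.3. Coordination failure

**Proof of Theorem 2:** Write $k=2n-1$, and let $\delta=1/(64n)$ and $\eta=\delta/(200n^2)$. Take three sites $P=\frac12$, $Q=\frac34$ and $R=1$, with thresholds

$$-1,\qquad\tfrac7{16},\qquad\tfrac3{16}+(2n-\tfrac12)\delta.$$

Add $2n$ sites, starting at $1+\delta$ and spaced $2\eta$ apart. From left to right, call them

$$u_{2n},u_{2n-2},\dots,u_2,\ u_{2n-1},u_{2n-3},\dots,u_1.$$

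Let $S_i=\{R,u_1,\dots,u_{i-1}\}$ for odd $i$, and $S_i=\{Q,R,u_1,\dots,u_{i-1}\}$ for even $i$. Give $u_i$ the threshold $V_{S_i}(u_i)-\eta$.

At a $u$-site, $Q$ contributes at least $3/16$ to the field, and $R$ contributes between $\delta$ and $2\delta$. Each other $u$-site contributes at least $2\eta$, and together they contribute less than $\delta/10$. At $R$, the site $P$ contributes $1/4$, the site $Q$ contributes $3/16$, and each $u$-site contributes between $\delta$ and $(1+\frac1{16n})\delta$. These bounds and a direct calculation at $Q$ give the following rules, each with margin at least $\eta$.

- The site $u_i$ is closed when $S=S_i$. For $i\ge2$, it is open when $S\subseteq S_i\setminus\{u_{i-1}\}$.
- For even $i$, the site $u_i$ is open unless both $Q$ and $R$ are on, provided $P$ is off.
- For odd $i$, the site $u_i$ is closed if $Q$ is on. It is open if $P,Q,R$ are all off.
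- The site $R$ is closed if $P$ is on. Otherwise it is closed exactly when $Q$ and all the $u$-sites are on.
- The site $Q$ is open when $S\subseteq\{P,R\}$. It is closed when at least two sites to its right are on.

The ball therefore toggles the sites in the order

$$P,\ R,\ P,\quad u_1,\ Q,\ u_2,\ Q,\ \dots,\ Q,\ u_{2n},\quad R,\ u_{2n-1},\ Q,$$

and then leaves. The outcome consists of the $2n-1$ sites $u_i$ with $i\ne2n-1$. By Proposition 1, the equilibrium with this support is selected on an open set of games, which we may restrict to payoffs in $(\frac23,\frac43)$. There, $\sum_jx_jy_j\le\max_jy_j\le2/k$. □

### 3.4. Hardness

The field of a distant group of small sites reveals little more than one number, the sum of the positions of those that are on. We therefore first put computations into a form that reads only one weighted sum.

A *toggle program* has bits $0,\dots,n$ with integer weights $1=w_0<w_1\le\dots\le w_n$, written in unary. It also has a table $f:\{1,\dots,\bar h\}\to\{1,\dots,n\}$, where $\bar h=\sum_kw_k$. Let $h$ denote the total weight of the bits that are currently on. All bits start off. In each round, the program toggles bit $0$ and then toggles bit $f(h)$. It stops when $h$ returns to zero.

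The program is *proper* if it stops, its last toggle is of bit $1$ or bit $2$, and every earlier toggle of a bit $f(h)$ leads to a weight $h'$ with $f(h')=f(h)$.

**Lemma 4.** It is PSPACE-hard to decide whether a proper toggle program ends with bit $1$ or with bit $2$.

**Proof:** We begin with a standard reversible simulation (Lange, McKenzie and Tapp, 2000). Take a deterministic polynomial-space machine and an input. Add a step counter, and let the machine erase its tape and idle after deciding, so that there is a single accepting final configuration. The configuration graph is a forest of bounded degree.

Send each directed edge $(u,v)$ of this forest to $(v,u')$, where $u'$ follows $u$ cyclically among the neighbors of $v$. This permutation has one cycle for each tree with an edge. Encode edges by binary words, with the zero word for an edge at the initial configuration, and let all other words be fixed. We obtain a permutation $\varphi$, computable in both directions in polynomial time, and a word that lies on the cycle of zero exactly when the input is accepted.

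A bijection that is computable in both directions in polynomial time is implemented by a polynomial-size circuit of NOT and Toffoli gates, with work bits that start and end at zero (Jacopini, Mentrasti and Sontacchi, 1990; see Eppstein, 2023, Lemma 2). A Toffoli gate negates one bit if two others both equal one.

Add a bit $v_1$ that records whether the current word is nonzero. It is maintained by adding this predicate modulo two before and after $\varphi$. Add also a bit $v_2$ that is negated at the distinguished word. This gives a circuit $\pi$ on bits $v_1,\dots,v_d$. When $\pi$ is iterated from zero, it eventually produces $v_1=0$ again. The first time it does, $v_2$ is the answer and all other bits are zero.

We next express the iteration by single toggles. Represent each $v_i$ by two *data bits*, $v_i$ and its complement $\bar v_i$. Let $\nu$ be the number of data bits that are on, minus $d$. A NOT gate consists of two instructions, which toggle $v_i$ and $\bar v_i$. A Toffoli gate with controls $i,j$ and target $k$ consists of six:

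> toggle $v_i$; toggle $v_j$; toggle $v_k$ if $\nu=-2$; toggle $\bar v_k$ if $\nu$ is odd; toggle $v_j$; toggle $v_i$.

The whole computation has three parts.

1. Turn on $\bar v_1,\dots,\bar v_d$, and toggle $v_1$. Now $\nu=1$.
2. Toggle $v_1$, execute the gates of $\pi$, and toggle $v_1$. Repeat this part if $\nu=-1$.
3. Toggle $v_1$ and then $v_2$. Now $\nu=\pm1$ reveals the answer, and hence all data bits. Accordingly, follow one of two lists of instructions that turn all data bits off.

For each instruction, the current value of $\nu$ shows whether its toggle is pending, done or skipped. For an unconditional instruction, the parity of $\nu$ shows this. For the first conditional instruction, the three cases are $\nu=-2$, $\nu$ odd and $\nu\in\{0,2\}$. For the second, the first two cases are exchanged. The value of $\nu$ on entry also determines the previous instruction, and its value on exit determines the next one.

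Number the instructions $1,\dots,\kappa$, giving the numbers $1$ and $2$ to the two final ones. Give each instruction a *control bit*. The execution begins by turning on the control bit of the initial instruction. To execute an instruction, toggle its data bit if required, turn on the control bit of the next instruction if there is one, and turn off its own.

At most two control bits are on at a time. When two are on, their order is known, because no two instructions can follow each other in both orders. Thus the control bits and $\nu$ determine both the next toggle and the previous toggle.

Give control bit $c$ the weight $w_c=2(1+3c+9\kappa c^2)$, and give every data bit the weight $2w_\kappa$. Add bit $0$, and toggle it before each of the other toggles. The total weight $h$ determines bit $0$ and $\nu$. It also determines the number, the sum and the sum of squares of the indices of the control bits that are on, and hence those bits.

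The total number of on bits is odd just before each toggle of a bit other than $0$, and even just after. Define $f(h)$ to be the next such toggle in the odd case and the previous one in the even case. Define $f$ arbitrarily where this rule gives no value. The weights are polynomially bounded, the table is computable in polynomial time, and the program is proper. Its last bit gives the answer. □

**Proof of Theorem 1:** We simulate a proper toggle program by a billiard. Set $f(0)=2$. Let $\omega$ be a sufficiently high fixed power of $1/\bar h$, and let $\xi=\omega^4$. Implied constants below are polynomial in $\bar h$. The sites and thresholds are as follows.

| Site | Position | Threshold |
|---|---|---|
| $P_k$, $0\le k\le n$ | $w_k\omega^9+k\omega^{11}$ | $-1$ if $k=0$; otherwise $F_k(F_k-P_k)-\omega^{14}$ |
| $F_k$, $1\le k\le n$ | $\xi+k\omega^{10}$ | $\frac12$ if $k=1$; otherwise $1-F_k+(4k-2)\omega^{14}$ |
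| $U$ | $\xi+2\xi^2$ | $1-U+\omega^{11}$ |
| $G$ | $1-\xi$ | $2\xi-\xi^2$ |
| $A_i$, $0\le i\le\bar h$ | $1-\frac12i\omega^{13}+2f(i)\omega^{14}$ | $\xi(1-\xi)+\frac32\omega^{10}$ if $i=0$; otherwise $\xi(1-\xi)+(i-\frac12)\omega^9$ |
| $R$ | $1+\omega^{11}$ | $\frac12\omega^9$ |

Their order is

$$P_0<\dots<P_n<F_1<\dots<F_n<U<G<A_{\bar h}<\dots<A_0<R.$$

Site $P_k$ stores bit $k$, and $h$ denotes the total weight of the stored bits. At most one $F$-site and at most one $A$-site will be on at a time. We first record the rules that govern each kind of site.

*The site $R$.* It is closed if a $P$-site or an $F$-site is on. It is open if only an $A$-site is on, because that site contributes $O(\omega^{11})$.

*The $A$-sites.* The ball will meet them only while $U$ is off. Up to $O(\omega^{11})$, the $P$-sites contribute $h\omega^9$, the site $F_k$ contributes $\xi(1-\xi)+k\omega^{10}$, and $G$ contributes $\xi(1-\xi)$. The contributions of $R$ and the $A$-sites are $O(\omega^{11})$. Hence:

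- If neither $G$ nor an $F$-site is on, all $A$-sites are open.
- If both $G$ and an $F$-site are on, all $A$-sites are closed.
- If exactly one of them is on and $h\ge1$, then $A_i$ is closed exactly when $i\le h$.
- If $h=0$ and $G$ is off, then $F_1$ closes no $A$-site, and $F_2$ closes only $A_0$.

*The site $G$.* Up to $O(\omega^9)$, the $P$-sites contribute zero, an $F$-site contributes $\xi-2\xi^2$, and each of $U$, $R$ and an $A$-site contributes $\xi$. Thus $G$ is closed exactly when at least two of the last three are on.

*The site $U$.* It is closed if $R$ is on, since $R(R-U)\ge1-U+(2-U)\omega^{11}$. If $R$ and $G$ are off, the field is at most $1-U+O(\omega^{12})$, so $U$ is open.

*The $F$-sites.* The ball will meet them only while $U,G,R$ are off. They are open if no $A$-site is on. If $A_i$ is on, the field at $F_l$ is

$$1-F_l+(h-i)\omega^{13}+4f(i)\omega^{14}+O(\omega^{15}),\tag{15}$$

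plus $|l-k|\omega^{14}$ if $F_k$ is on. When $i=h$, the term of order $\omega^{13}$ cancels and the table $f$ becomes visible. With $k=f(h)$, the site $F_k$ is then closed and all $F_l$ with $l>k$ are open, whether or not $F_k$ is on. When $i=\bar h$ and $h=0$, only $F_1$ is closed.

*The $P$-sites.* Their contributions to one another are $O(\omega^{18})$. If no other site is on, only $P_0$ is closed. If the only other site that is on is $F_l$, then for $k\ge1$ the field at $P_k$ minus its threshold is $(2(l-k)+1)\omega^{14}+O(\omega^{18})$. Thus $P_k$ is closed exactly when $k\le l$.

All these rules hold with margin $\eta=\omega^{15}$, and the sites are at least $\eta$ apart.

The entering ball passes every site until it toggles $P_0$, as the program does. Suppose that the ball leaves $P_0$ with only $P$-sites on and with $h\ge1$. Put $k=f(h)$. By the rules above, the next toggles are

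$$R\text{ on},\ \ U\text{ on},\ \ G\text{ on},\ \ U\text{ off},\ \ A_h\text{ on},\ \ G\text{ off},\ \ R\text{ off},\ \ F_k\text{ on},\ \ A_h\text{ off}.\tag{16}$$

The ball now moves left, and $F_k$ is the only site that is on apart from $P$-sites. It therefore toggles $P_k$. Let $h'$ be the new total weight.

If $h'\ge1$, then $f(h')=k$ because the program is proper. The sites are then in the state that (16) would produce from the new stored bits, and the ball is in the corresponding gap with the opposite direction. By reversibility, it runs through (16) backward, with $h'$ in place of $h$. It then toggles $P_0$, with only $P$-sites on. Hence the billiard follows the program round by round.

If $h'=0$, the program has stopped. The ball moves right, and only $F_k$ is on, with $k=1$ or $k=2$.

For $k=2$, the ball turns $A_0$ on, turns $F_2$ off, and leaves. The outcome is $\{A_0\}$.

For $k=1$, the remaining toggles are

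$$R\text{ on},\ \ U\text{ on},\ \ G\text{ on},\ \ U\text{ off},\ \ A_{\bar h}\text{ on},\ \ G\text{ off},\ \ R\text{ off},\ \ F_1\text{ off},$$

and then the ball leaves. The outcome is $\{A_{\bar h}\}$.

The number of sites and $1/\eta$ are polynomial in the size of the program. Apply Proposition 1, and number the actions so that $A_{\bar h}$ is action $1$ and $A_0$ is action $2$. The game selects $\mathbf e_k$ exactly when the program ends with bit $k$, and its payoffs have the stated properties. Lemma 4 completes the proof. □

## 4. Discussion

Together with the theorem of Dong and Zhang (2026), our results divide the Tsallis regularizers with rational $q\ge1$ into two classes. At $q=2$, barring ties, the selected equilibrium of a two-player pure coordination game is pure and is found by comparing $m$ numbers. At every other exponent, however close to $2$, it can be mixed on an open set of games, and finding it is PSPACE-hard. The distinction enters through the term $\frac{2-q}4Tg$ in (6). Here $T$ measures which player the current profile favors, and $g$ measures which player an action favors. For $q\ne2$, an action that changes branch moves $T$ and thereby changes the ranking of the other actions.

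Theorem 3 describes what remains of the square-root rule near the matching game. Under logit response, the correction $-\frac18(g_j-\bar g)^2$ favors actions whose division of payoffs is close to the average division on the menu. With two actions the correction is the same for both, so it first matters with three.

Theorems 1 and 2 are worst-case statements. Their games have many actions with nearly equal indices $W_j$, although exact ties and exponential precision are not needed. Our proofs use the scaling property of the Tsallis family, and they do not cover other responses such as probit. We have also not determined the smallest number of actions for which logit tracing selects a mixed equilibrium on an open set, or how often it does so in random games.
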